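# The Least K for Simple K-star Categorial Dependency Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inference of Categorial Dependency Grammars (CDG) with iterated types depends on an integer $K$, the number of repetitions that is taken as evidence of an iteration. We ask which $K$ a given grammar needs. Three thresholds arise: the least $K$ for which its dependency structures are learned by the algorithm $\mathbf{TGE}^{(K)}$, have a $K$-star revealing grammar, or have a simple $K$-star grammar. We show that all three are computable for CDG with potentials, including the case where no $K$ exists. Strong equivalence is also decidable, and so is the $K$-star revealing property, whose decidability had been doubted. For projective grammars, finite thresholds are at most linear and the decision problems are coNP-complete. With potentials, finite thresholds have no multiply recursive bound. A single discontinuous dependency name already gives 2-star revealing grammars that have equivalent simple $K$-star grammars, but only for Ackermannian $K$.

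**Keywords:** Grammatical inference, Categorial dependency grammar, Iterated dependencies, Strong equivalence, Pushdown vector addition systems.

## 1. Introduction

This paper is about the choice of a parameter in the inference of dependency grammars. Categorial Dependency Grammars (*CDG*, Dekhtyar et al., 2015) assign types to words and derive dependency structures (DS). An *iterated* argument $d^*$ allows a word any number of subordinates through the dependency $d$. A type may also carry a *potential*, which produces discontinuous dependencies and takes the formalism beyond context-free languages.

Béchet et al. (2010) gave an algorithm, $\mathbf{TGE}^{(K)}$, that interprets $K$ consecutive equal dependencies as an iteration. It learns the *$K$-star revealing* grammars, which are defined by an equality between two DS-languages. Béchet and Foret (2016) suggested that this condition may be undecidable in the presence of potentials. They introduced the syntactic subclass of *simple $K$-star* grammars, and exhibited a 2-star revealing grammar with no simple 2-star equivalent. Béchet and Foret (2024) review and extend this line of work.

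In these results $K$ is fixed in advance. Yet the separating grammar just mentioned is itself simple 3-star. This leads to a question that does not seem to have been considered: *given a CDG, does its DS-language have a simple $K$-star grammar for some $K$, and what is the least such $K$?* The same can be asked for $K$-star revealing grammars and for the success of $\mathbf{TGE}^{(K)}$. We call these least values *thresholds*. For grammars of size $n$ we obtain the following.

| | Projective CDG | CDG with potentials |
|---|---|---|
| Is $G$ $K$-star revealing? | coNP-complete | decidable, Ackermann-hard |
| Is a threshold at most $K$? Is it finite? | coNP-complete | decidable, Ackermann-hard |
| Largest finite threshold | $\Theta(n)$ | computable, no multiply recursive bound |
| Size of a smallest simple equivalent, if one exists | at most $n$ | no multiply recursive bound |

CDG were related to pushdown automata with independent counters by Karlov (2012) and Dekhtyar et al. (2015). Our decision procedures rely on the recent decidability of reachability in pushdown vector addition systems (Guttenberg et al., 2026), which Turaev et al. (2026) have applied to another grammar formalism. Reachability handles one $K$ at a time. To handle all $K$ at once, we prove that the grammars inferred by $\mathbf{TGE}^{(K)}$ stabilize as $K$ grows, and we bound the point at which they do.

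Section 2 gives the definitions and the results that we quote. Section 3 introduces the thresholds and characterizes them. Section 4 treats projective grammars. Section 5 computes the thresholds in general, and Section 6 proves the lower bounds. Three proofs are deferred to Appendix A.

## 2. Background

### 2.1. Categorial Dependency Grammars

Let $\mathbf C$ be a finite set of local dependency names, containing the axiom $S$. Each discontinuous dependency name $v$ gives two pairs of polarized valencies, $(\swarrow v,\nwarrow v)$ and $(\nearrow v,\searrow v)$, which behave as pairs of brackets. We number the pairs, and write $+_i$ for the opening bracket of pair $i$ and $-_i$ for the closing one. A *potential* is a string of brackets. It is *balanced* if its projection on each pair is well bracketed.

**Definition 1 (CDG)** A *type* is an expression $[l_1\backslash\cdots\backslash l_m\backslash h/r_n/\cdots/r_1]^P$. Here $h\in\mathbf C$ is the *head*, $P$ is a potential, and each *argument* $l_i,r_j$ is either *plain* ($d$) or *iterated* ($d^*$), with $d\in\mathbf C$. A *CDG* is a finite set of assignments of types to words. It is *projective* if all its potentials are empty. The calculus has the following rules, together with the right-hand versions of the first three:

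- $\mathbf L$. $[d]^P\,[d\backslash\beta]^Q\vdash[\beta]^{PQ}$
- $\mathbf I$. $[d]^P\,[d^*\backslash\beta]^Q\vdash[d^*\backslash\beta]^{PQ}$
- $\mathbf\Omega$. $[d^*\backslash\beta]^P\vdash[\beta]^P$
- $\mathbf D$. $[\beta]^{P\,+_i\,Q\,-_i\,R}\vdash[\beta]^{PQR}$, if $Q$ has no bracket of pair $i$.

Rules $\mathbf L$ and $\mathbf I$ draw a local arc labelled $d$. Rule $\mathbf D$ draws a discontinuous arc between the words that supplied the two brackets. The *DS-language* $\Delta(G)$ consists of the structures drawn by proofs of $[S]$ with empty potential. *Strong equivalence* $G\equiv_s H$ means $\Delta(G)=\Delta(H)$.

We make three conventions, which ensure that a learner can read the arguments and the potential of a word from a DS.

- Anchors, if used, count as local names and belong to the DS.
- Each use of $\mathbf D$ draws its own arc, so parallel arcs are kept.
- No lexical potential has $+_i$ before $-_i$, which would make a word depend on itself.

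Brackets of different pairs can be permuted within a potential without effect, so we list the pairs in a fixed order. The potential of a word occurrence is then determined by its discontinuous arcs.

**Definition 2 (Entries and vicinities)** We write the assignment of the above type to a word $w$ as the string
$$l_m\cdots l_1\,\langle w,h,P\rangle\,r_1\cdots r_n,$$
with the arguments in sentence order. This string is an *entry*, and the letter $\langle w,h,P\rangle$ is its *centre*. A grammar $G$ is thus a finite set of entries. Its *size* $|G|$ is its total number of arguments, centres and brackets.

A *vicinity* is an entry without iterated arguments. Read as a regular expression, an entry $t$ denotes a set $[\![t]\!]$ of vicinities, and we put $[\![G]\!]=\bigcup_{t\in G}[\![t]\!]$. Each word occurrence in a DS has a vicinity, made of its centre and the labels of its outgoing local arcs. We write $U(G)$ for the set of vicinities that occur in $\Delta(G)$.

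**Lemma 3** *$U(G)\subseteq[\![G]\!]$. Moreover, $\Delta(G)\subseteq\Delta(H)$ if and only if $U(G)\subseteq[\![H]\!]$.*

**Proof** Rules $\mathbf L$, $\mathbf I$ and $\mathbf\Omega$ build a projective tree and concatenate potentials in sentence order. Rule $\mathbf D$ joins matching brackets. Hence a structure belongs to $\Delta(H)$ exactly when:

1. its local arcs form a projective tree whose root has head $S$;
2. its concatenated potential is balanced, and its discontinuous arcs join the matching brackets;
3. all its vicinities lie in $[\![H]\!]$.

Only the third condition depends on $H$. ■

### 2.2. K-star Conditions and Inference

Throughout, $K\ge2$. A *$d$-segment* of an entry is a factor made only of plain $d$'s and of iterated arguments of any names. It is *$K$-heavy* if it contains at least $K$ plain $d$'s or contains $d^*$. In these terms, the definitions of Béchet et al. (2010) and Béchet and Foret (2016) read as follows.

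**Definition 4 (K-star revealing, simple K-star)** Let $\mathcal C^K(G)$ be the least set of entries that contains $G$ and has this property: if it contains $\alpha\gamma\beta$, where $\gamma$ is a $K$-heavy $d$-segment, then it contains $\alpha d^*\beta$ and $\alpha\beta$. The grammar $G$ is *$K$-star revealing* if $\mathcal C^K(G)\equiv_sG$. It is *simple $K$-star* if, for every $d$, no $K$-heavy $d$-segment of its entries contains a plain $d$.

A *block* of a vicinity is a maximal factor made of one repeated letter. The centre is a block of length one. Let $g_K(z)$ be the entry obtained from a vicinity $z$ by replacing each block $d^m$ with $m\ge K$ by $d^*$.

The algorithm $\mathbf{TGE}^{(K)}$ reads an enumeration of $\Delta(G)$ and collects $g_K(z)$ for every vicinity $z$ that it meets. A vicinity of $[\![G]\!]$ has at most $|G|$ blocks, so the set
$$\mathcal T^K(G)=\{g_K(z)\mid z\in U(G)\}$$
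is finite. For every $G$, the algorithm therefore stabilizes on $\mathcal T^K(G)$. It *learns* $G$ if $\mathcal T^K(G)\equiv_sG$.

### 2.3. Counter Grammars

**Definition 5 (Counter grammar)** A *counter grammar* $\Gamma$ is a context-free grammar whose terminals are ordinary letters and brackets. Its language $L(\Gamma)$ is obtained by keeping the generated words whose brackets are balanced, and then erasing the brackets. Its size $|\Gamma|$ is the total length of its rules. We let $\ell(n)$ be the greatest length of a word in a *finite* language $L(\Gamma)$ with $|\Gamma|\le n$, or $0$ if there is no such word.

These are the reachability languages of pushdown vector addition systems with states (PVASS), with one counter per pair of brackets. The usual triple construction applies a finite transducer to a counter grammar at polynomial cost. The transducer copies the existing brackets and may output brackets of new pairs. In particular, the class is effectively closed under intersection with regular languages.

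We use the following published results.

**(F1)** Emptiness of $L(\Gamma)$, that is, PVASS reachability, is decidable (Guttenberg et al., 2026). It is Ackermann-hard even without a stack (Czerwiński and Orlikowski, 2021; Leroux, 2021).

**(F2)** For PVASS languages, decidability of emptiness implies that a finite automaton for the set of scattered subwords can be computed (Anand et al., 2024, Main Theorem A and Section 5). This automaton tells whether the language is finite and gives its greatest word length. Up to renaming there are finitely many grammars of each size, so $\ell$ is computable.

**(F3)** Let $\mathrm{Ack}_0(x)=x+1$ and $\mathrm{Ack}_j(x)=\mathrm{Ack}_{j-1}^{x+1}(1)$. Consider the rules
$$X_0\to +,\qquad X_j\to -\,X_jX_{j-1}\ \mid\ +\,X_{j-1}\quad(j\ge1),$$
acting on one counter that must stay nonnegative. The greatest value reachable from $x$ by a word derived from $X_j$ is $\mathrm{Ack}_j(x)$ (Leroux et al., 2015, Example 3.5).

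**(F4)** Every fast-growing function $F_\alpha$ with $\alpha<\omega^\omega$ is weakly computed by a grammar with counters (Leroux et al., 2019). This means that, from $n$ in an input counter and $0$ elsewhere, the greatest final value of an output counter is $F_\alpha(n)$. Add rules that first load $n$, and finally empty the counters while writing one letter per unit of output. This gives $\ell(n+c_\alpha)\ge F_\alpha(n)$ for a constant $c_\alpha$. Hence $\ell$ has no multiply recursive upper bound.

## 3. Thresholds of a Grammar

**Definition 6 (Thresholds)** For a CDG $G$:

- $K_{\rm L}(G)$ is the least $K$ such that $\mathbf{TGE}^{(K)}$ learns $G$;
- $K_{\rm R}(G)$ is the least $K$ such that $G$ is strongly equivalent to a $K$-star revealing grammar;
- $K_{\rm S}(G)$ is the least $K$ such that $G$ is strongly equivalent to a simple $K$-star grammar.

A threshold is $\infty$ if there is no such $K$.

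The last two definitions quantify over all grammars. We show that, for each $K$, it is enough to examine one candidate.

**Definition 7 (Closed sets, simple completion)** A set $Z$ of vicinities is *$K$-closed* if $ud^mv\in Z$ with $m\ge K$ implies $ud^jv\in Z$ for all $j\ge0$.

The *simple completion* $\mathcal S^K(G)$ is obtained by repeating the following step on each entry as long as possible: take the leftmost plain argument $d$ that lies in a $K$-heavy $d$-segment, and replace it by $d^*$.

The grammar $\mathcal S^K(G)$ is simple $K$-star, has size at most $|G|$, and is computed in polynomial time. The next two lemmas are proved in Appendix A.

**Lemma 8** *$[\![\mathcal C^K(G)]\!]$ is the least $K$-closed set that contains $[\![G]\!]$.*

**Lemma 9** *Let $H$ be simple $K$-star. Then $[\![H]\!]$ is $K$-closed, and $[\![G]\!]\subseteq[\![H]\!]$ implies $[\![\mathcal S^K(G)]\!]\subseteq[\![H]\!]$.*

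In particular, $[\![\mathcal C^K(G)]\!]$ and $[\![\mathcal S^K(G)]\!]$ depend only on $K$ and on the set $[\![G]\!]$.

**Theorem 10** *Let $G$ be a CDG and $T=\mathcal T^K(G)$. Then:*

1. *$K_{\rm L}(G)\le K$ if and only if $T\equiv_sG$;*
2. *$K_{\rm R}(G)\le K$ if and only if $\mathcal C^K(T)\equiv_sG$;*
3. *$K_{\rm S}(G)\le K$ if and only if $\mathcal S^K(T)\equiv_sG$.*

*Moreover, $K_{\rm L}(G)\le K_{\rm R}(G)\le K_{\rm S}(G)$.*

**Proof** Each property in Definition 6 persists when $K$ increases. Indeed, $U(G)\subseteq[\![\mathcal T^{K+1}(G)]\!]\subseteq[\![\mathcal T^K(G)]\!]$, and every $(K+1)$-heavy segment is $K$-heavy. This gives (1).

Every $K$-closed set that contains $U(G)$ contains $[\![T]\!]$, as one sees by changing the long blocks of a vicinity one at a time. By Lemmas 8 and 9 we also have
$$U(G)\subseteq[\![T]\!]\subseteq[\![\mathcal C^K(T)]\!]\subseteq[\![\mathcal S^K(T)]\!].\tag{$*$}$$

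For (2), let $H\equiv_sG$ be $K$-star revealing. The set $[\![\mathcal C^K(H)]\!]$ is $K$-closed and contains $U(G)$. It therefore contains $[\![T]\!]$, and hence $[\![\mathcal C^K(T)]\!]$. By Lemma 3,
$$\Delta(G)\subseteq\Delta(\mathcal C^K(T))\subseteq\Delta(\mathcal C^K(H))=\Delta(G).$$
Conversely, $\mathcal C^K(T)$ is $K$-star revealing because $\mathcal C^K$ is idempotent.

For (3), let $H\equiv_sG$ be simple $K$-star. By Lemma 9, $[\![H]\!]$ contains $[\![T]\!]$ and hence $[\![\mathcal S^K(T)]\!]$. Thus $\Delta(G)\subseteq\Delta(\mathcal S^K(T))\subseteq\Delta(H)=\Delta(G)$. The converse is immediate.

The inequalities between the thresholds follow from $(*)$. ■

**Example 1** Let $\diamond=\langle x,S,\varepsilon\rangle$. Each grammar below also contains the entries $\langle a,A,\varepsilon\rangle$ and $\langle b,B,\varepsilon\rangle$.

| Entries of $x$ | $K_{\rm L}$ | $K_{\rm R}$ | $K_{\rm S}$ |
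|---|---|---|---|
| $\diamond A^m$, with $m\ge1$ | $m+1$ | $m+1$ | $m+1$ |
| $\diamond AA^*$ | $\infty$ | $\infty$ | $\infty$ |
| $AB^*A\diamond$ and $A^*\diamond$ | 2 | 2 | 3 |
| $\diamond A^*B^*A$ and $\diamond A^*$ | 2 | 2 | $\infty$ |

The third line is the separating grammar of Béchet and Foret (2016, Theorem 16). In the fourth line no increase of $K$ helps, because the simple completion always accepts $\diamond B$.

## 4. Projective Grammars

**Useless types.** Let $G$ be projective. Inductively, a name is *productive* if it is the head of an entry whose plain arguments are all productive. Delete the entries with an unproductive plain argument, and erase the unproductive iterated arguments. A name is *accessible* if it is $S$, or if it is an argument name of a remaining entry with an accessible head. Let $G^\circ$ consist of the remaining entries with accessible heads.

Any vicinity with an accessible head and productive arguments can be completed into a tree whose other vicinities are in $[\![G^\circ]\!]$. Therefore $[\![G^\circ]\!]=U(G)$.

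**Theorem 11** *Let $G$ be projective, and let $m\ge1$ bound the number of plain occurrences of any one name in any one entry. Then $K_{\rm L}(G)=K_{\rm R}(G)$, and each threshold is either infinite or at most $m+1$. If $K_{\rm S}(G)\le K$, then $\mathcal S^K(G^\circ)$ is a strongly equivalent simple $K$-star grammar of size at most $|G|$.*

**Proof** Put $T=\mathcal T^K(G)$. We have
$$[\![G^\circ]\!]\subseteq[\![T]\!]\subseteq[\![\mathcal C^K(G^\circ)]\!]\subseteq[\![\mathcal S^K(G^\circ)]\!].$$
By Lemmas 8 and 9, we may therefore replace $T$ by $G^\circ$ in parts (2) and (3) of Theorem 10. This proves the last assertion.

Neither $\mathcal C^K$ nor $\mathcal S^K$ creates plain arguments. So for $K>m$, a $d$-segment met in either construction is $K$-heavy exactly when it contains $d^*$. Both constructions are then independent of $K$, which gives the bound for $K_{\rm R}$ and $K_{\rm S}$.

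Finally, suppose that $T\equiv_sG$. Every vicinity of $[\![T]\!]$ has an accessible head and productive arguments, so it occurs in a structure of $T$. Hence $[\![T]\!]=U(T)=U(G)$. By the definition of $T$, this set is then $K$-closed. Lemma 8 gives $\mathcal C^K(T)\equiv_sG$, so $K_{\rm R}(G)\le K$. ■

The first line of Example 1 shows that the bound $m+1$ is attained.

**Theorem 12** *For projective CDG, for each threshold and each fixed $K$, the following problems are coNP-complete: whether the threshold is at most $K$, whether it is finite, and whether the grammar is $K$-star revealing.*

The proof is in Appendix A.

## 5. Computing Thresholds with Potentials

With potentials, $U(G)$ need not be regular, because the balance condition constrains the numbers of repetitions. It is nevertheless the language of a counter grammar.

**Lemma 13** *From a CDG $G$ one can construct in polynomial time a counter grammar $\Gamma_G$ with $L(\Gamma_G)=U(G)$.*

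**Proof** The ordinary letters are the names and the centres of $G$. For each name $d$ take two nonterminals: $X_d$ for a subtree with head $d$, and $Y_d$ for such a subtree with one marked word. The start symbol is $Y_S$. For each $z\in[\![G]\!]$ with centre $c=\langle w,h,P\rangle$, take the following rules:

- $X_h\to\bar z$, where $\bar z$ is $z$ with each name $d$ replaced by $X_d$, and $c$ replaced by $P$;
- $Y_h\to z'$, for every $z'$ obtained from $\bar z$ by changing one occurrence of some $X_d$ to $Y_d$;
- $Y_h\to\hat z$, where $\hat z$ is $z$ with each name $d$ replaced by $dX_d$, and $c$ replaced by $cP$.

For each entry of $G$, the right-hand sides of each kind are recognized by a finite automaton of polynomial size. Taking the states of these automata as nonterminals gives an ordinary context-free grammar of polynomial size.

A derivation describes a projective tree with vicinities in $[\![G]\!]$ and with one marked word. Its brackets spell the concatenated potential, and its ordinary letters spell the vicinity of the marked word. The description of $\Delta(G)$ in the proof of Lemma 3 gives the result. ■

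**Theorem 14** *For CDG with potentials, inclusion of DS-languages and strong equivalence are decidable. Given $G$ and $K$, one can compute $\mathcal T^K(G)$, decide whether $G$ is $K$-star revealing, and decide whether each threshold is at most $K$.*

**Proof** By Lemmas 3 and 13, $\Delta(G)\subseteq\Delta(H)$ holds exactly when $L(\Gamma_G)\setminus[\![H]\!]$ is empty. Since $[\![H]\!]$ is regular, (F1) decides this. The grammar $\mathcal C^K(G)$ is finite and computable, because its entries are no longer than those of $G$. So the $K$-star revealing property is decidable.

The possible members of $\mathcal T^K(G)$ are the entries $t=g_K(z)$, where $z$ has at most $|G|$ blocks, each of length at most $K$. There are finitely many of them. For each, the set $g_K^{-1}(t)$ is regular: replace every $d^*$ in $t$ by $d^Kd^*$. We test with (F1) whether this set meets $U(G)$. Having computed $\mathcal T^K(G)$, we apply Theorem 10. ■

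Trying $K=2,3,\dots$ now finds every finite threshold. It remains to know when to stop. The bound of Theorem 11 no longer applies, since a potential may limit an iterated argument to a large finite number of uses. The next lemma separates such arguments from those that are unbounded.

**Lemma 15 (Stabilization)** *There is a fixed nondecreasing polynomial $q$ with the following property. Let $f(x)=x+\ell(q(x))$, let $G$ have size $n\ge1$, and let $N=f^n(n)$, where $f^n$ is the $n$-th iterate. There is a grammar $G_\infty$, with at most $nN$ plain arguments in each entry, such that*
$$[\![\mathcal T^K(G)]\!]=[\![G_\infty]\!]\qquad\text{for all }K>N.$$

**Proof** We fix bounded blocks one at a time, in the style of Rackoff (1978). Write $z\in U(G)$ as its sequence of blocks $e_1^{x_1}\cdots e_p^{x_p}$, with $p\le n$. For $J\subseteq\{1,\dots,p\}$, let $E(z,J)$ be the set of $k\ge0$ for which there are positive integers $y_1,\dots,y_p$ with
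$$e_1^{y_1}\cdots e_p^{y_p}\in U(G),\qquad y_i=x_i\ \ (i\in J),\qquad y_i\ge k\ \ (i\notin J).$$
This set is downward closed. It is all of $\mathbb N$ when $J=\{1,\dots,p\}$.

Suppose that $b\ge n$ and that $x_i\le b$ for all $i\in J$. We construct a counter grammar for $\{a^k\mid k\in E(z,J)\}$. Take a new pair of brackets for each $i\notin J$, and apply the following transducer to $\Gamma_G$.

1. Any number of times, output $a$ followed by one opening bracket of each new pair.
2. Read the input without copying its ordinary letters. Check that it has the form $e_1^{y_1}\cdots e_p^{y_p}$, with positive exponents and with $y_i=x_i$ for $i\in J$.
3. While doing so, at each letter of a block $i\notin J$, optionally output the closing bracket of the new pair for $i$.

After $k$ rounds of step 1, the new brackets can be balanced exactly when $y_i\ge k$ for all $i\notin J$. The transducer has size polynomial in $b$. The resulting grammar thus has size at most $q(b)$, for a suitable fixed $q$.

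If $E(z,J)$ is finite, its elements are therefore at most $\ell(q(b))$. One of them is $\min_{i\notin J}x_i$, as witnessed by $z$ itself. In this case some $i\notin J$ has $x_i\le f(b)$.

Start with $b=n$ and with $J$ containing only the index of the centre. As long as $E(z,J)$ is finite, add such an $i$ to $J$ and replace $b$ by $f(b)$. After fewer than $n$ steps we reach a set $J_z$ such that $E(z,J_z)=\mathbb N$ and $x_i\le N$ for all $i\in J_z$.

Let $t_z$ be obtained from $z$ by replacing each block $e_i^{x_i}$ with $i\notin J_z$ by $e_i^*$. Put $G_\infty=\{t_z\mid z\in U(G)\}$. Its entries have length at most $nN$, so it is finite.

Let $K>N$. Every block of $z$ of length at least $K$ lies outside $J_z$, so $[\![g_K(z)]\!]\subseteq[\![t_z]\!]$. Conversely, $K\in E(z,J_z)$, and a witness $z'\in U(G)$ for this satisfies $g_K(z')=t_z$. The two inclusions follow. ■

**Theorem 16** *Each threshold of a CDG of size $n\ge1$ is either infinite or at most $nf^n(n)+1$. The three thresholds are computable, as functions with values in $\mathbb N\cup\{\infty\}$. When $K_{\rm S}(G)$ is finite, a strongly equivalent simple $K_{\rm S}(G)$-star grammar can be computed.*

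**Proof** Let $K>nN$. By Lemmas 8, 9 and 15, the three candidates of Theorem 10 denote the same sets of vicinities as $G_\infty$, $\mathcal C^K(G_\infty)$ and $\mathcal S^K(G_\infty)$. No entry of $G_\infty$ has $K$ plain arguments. As in Theorem 11, these three grammars are therefore independent of $K$. Each condition of Theorem 10 thus holds for all $K>nN$ or for none.

By (F2) the bound is computable, and Theorem 14 tests every $K$ up to it. The required simple grammar is $\mathcal S^K(\mathcal T^K(G))$ with $K=K_{\rm S}(G)$. ■

## 6. Large Thresholds and the Cost of Simplicity

We now show that the function $\ell$ cannot be avoided in Theorem 16, even for 2-star revealing grammars.

**Encoding.** Let $\Gamma$ be a context-free grammar with start symbol $X$ whose terminals are all brackets. We use its nonterminals and the brackets as local names, and take new names $S,A,B,E$. The set $F(\Gamma)$ consists of the following entries, each for its own word:

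- $\langle w,Y,\varepsilon\rangle\,y_1E\,y_2E\cdots y_rE$, for each rule $Y\to y_1\cdots y_r$;
- $\langle w,y,y\rangle$, for each bracket $y$ of a pair used in $\Gamma$;
- $\langle w,E,\varepsilon\rangle$.

The potentials of the trees with head $X$ are exactly the words generated by $\Gamma$. These entries have no iterated argument and no two equal adjacent arguments, so they have no 2-heavy segment. If all pairs have the form $(\nearrow v,\searrow v)$ and the local names $-_i$ are read as anchors, the structures below are ordinary dependency trees with anchors.

Distinguish a pair with index $0$. We say that $\Gamma$ *loads* $m$ if it generates a word $u$ such that $u(-_0)^m$ is balanced.

**Theorem 17** *Suppose that $\Gamma$ loads $0$ and that it has a greatest load $\mu\ge2$. There are CDG $G'$ and $G''$ of size $O(|\Gamma|)$, using only the pairs of $\Gamma$, such that:*

1. *$K_{\rm L}(G')=K_{\rm R}(G')=K_{\rm S}(G')=\mu+1$;*
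2. *$G''$ is 2-star revealing and $K_{\rm S}(G'')=\mu+1$;*
3. *for any $K$, every simple $K$-star grammar strongly equivalent to $G''$ has size at least $\mu$.*

**Proof** Let $\diamond=\langle x,S,\varepsilon\rangle$ and $\diamond'=\langle x',S,\varepsilon\rangle$. Let $F$ be $F(\Gamma)$ together with the entry $\langle b,B,\varepsilon\rangle$ and the entry with centre $\langle a,A,\varepsilon\rangle$ and single right argument $-_0$. A subtree with head $A$ has potential $-_0$, and one with head $B$ has empty potential. Define
$$G'=F\cup\{\diamond XAA^*,\ \diamond'X\},\qquad G''=F\cup\{\diamond XA^*B^*A,\ \diamond XA^*\}.$$
In both grammars, a vicinity denoted by a root entry occurs in a structure exactly when its number of $A$'s is a load of $\Gamma$.

(1) Replace $\diamond XAA^*$ by the entries $\diamond XA^m$ for $1\le m\le\mu$. The result is simple $(\mu+1)$-star, and it is strongly equivalent to $G'$ by Lemma 3.

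Now let $K\le\mu$. Since $\diamond XA^\mu\in U(G')$, the grammar $\mathcal T^K(G')$ contains $\diamond XA^*$. Since $\Gamma$ loads $0$, some structure of $G'$ has root vicinity $\diamond'X$. Change its root word to $x$. The resulting structure is generated by $\mathcal T^K(G')$ but not by $G'$. Thus $K_{\rm L}(G')>\mu$, and Theorem 10 gives (1).

(2) The set $[\![G'']\!]$ is 2-closed, so $G''$ is 2-star revealing by Lemma 8. Replacing $\diamond XA^*B^*A$ by the entries $\diamond XA^{m-1}B^*A$ for $1\le m\le\mu$ gives a strongly equivalent simple $(\mu+1)$-star grammar.

Suppose that $H\equiv_sG''$ is simple $K$-star with $K\le\mu$. The vicinity $z=\diamond XA^{\mu-1}B^KA$ lies in $U(G'')$, and hence in $[\![H]\!]$. Its simple completion makes the $B$'s iterated. All $\mu$ occurrences of $A$ then lie in one $K$-heavy $A$-segment, so they become iterated too. By Lemma 9, $[\![H]\!]$ contains $\diamond XA^\mu B$.

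Take a structure of $G''$ with root vicinity $z$. Keep its $X$-subtree and follow it by $\mu$ subtrees with head $A$ and one with head $B$. The potential is unchanged, so the new structure belongs to $\Delta(H)$. Its root vicinity is not in $[\![G'']\!]$, which is a contradiction.

(3) A grammar of size $s\ge1$ that is simple $K$-star for some $K$ is simple $(s+1)$-star. Now apply (2). ■

**Corollary 18** *For every $n\ge1$ there is a 2-star revealing CDG of size $O(n)$, with a single discontinuous dependency name, whose threshold $K_{\rm S}$ is exactly $\mathrm{Ack}_n(n)+1$. There is also a CDG of size $O(n)$, with a single such name, whose three thresholds all have this value.*

**Proof** Apply Theorem 17 to the rules of (F3) on pair $0$, with start rules $X\to\varepsilon\mid(+_0)^nX_n$. ■

**Corollary 19** *Fix one of the three thresholds, and let $\theta(n)$ be its greatest finite value on CDG of size at most $n$. There is a constant $c$ such that, for all $n\ge1$,*
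$$\ell(n)<\theta(cn)\qquad\text{and}\qquad\theta(n)\le nf^n(n)+1.$$
*Thus each of $\theta$ and $\ell$ is bounded by a function primitive recursive in the other. No multiply recursive function bounds $\theta$. Nor does one bound the size of a smallest simple equivalent of a 2-star revealing grammar that has one.*

**Proof** The upper bound is Theorem 16. For the lower bound we may assume $\ell(n)\ge2$. Take a counter grammar of size at most $n$ with a finite language that attains $\ell(n)$. Replace every ordinary letter by $+_0$, where $0$ is a new pair. Add a new start symbol that derives $\varepsilon$ or the old start symbol. The resulting grammar loads $0$ and has greatest load $\ell(n)$. Apply Theorem 17 and (F4). ■

**Theorem 20** *Emptiness of counter grammars reduces in polynomial time to strong equivalence of CDG, and to each problem of Theorem 12 for CDG with potentials. These problems are therefore Ackermann-hard.*

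**Proof** Erase the ordinary letters of the given counter grammar $\Gamma$, and put
$$G=F(\Gamma)\cup\{\langle a,A,\varepsilon\rangle,\ \diamond XAA^*,\ \diamond'\}.$$
Suppose that $L(\Gamma)$ is empty. Every entry of $\mathcal C^K(G)$ with centre $\diamond$ retains the plain argument $X$, so no such entry can be used. Hence $G\equiv_s\mathcal C^K(G)\equiv_s\{\diamond'\}$. The grammar $G$ is $K$-star revealing, and all its thresholds are 2.

Otherwise $G\not\equiv_s\{\diamond'\}$, and $\diamond XA^K\in U(G)$ for every $K$. Then $\mathcal T^K(G)$ generates a structure with root vicinity $\diamond X$, which $G$ does not generate. All thresholds are infinite, and in particular $G$ is not $K$-star revealing. ■

For fixed $K$, the procedures of Theorem 14 take elementary time apart from their calls to (F1). Deciding the $K$-star revealing property is therefore equivalent to PVASS reachability under elementary Turing reductions.

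## 7. Conclusion

We have shown that one can decide whether any value of $K$ suits a given CDG, compute the least such value, and construct the corresponding simple $K$-star grammar. For projective grammars, a simple equivalent costs nothing in size whenever it exists. With potentials, passing from a 2-star revealing grammar to a simple one can raise both $K$ and the size beyond every multiply recursive bound.

Our upper bound is expressed through the function $\ell$, so any explicit bound on finite PVASS languages transfers to the thresholds. Our proofs use the fact that a DS displays all its local arcs. They do not cover variants in which anchors are erased from the observed structures.

## Appendix A. Proof Details

**Matchings.** Membership $z\in[\![t]\!]$ is witnessed by a *matching*. This is a nondecreasing map from the positions of $z$ to those of $t$ that preserves letters, stars being ignored, and hits every non-iterated position exactly once. A position of $z$ is *free* if its image is iterated. Deleting or repeating free positions keeps the word in $[\![t]\!]$.

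The *span* of a nonempty factor $y$ of $z$ is the factor of $t$ that runs from the image of the first position of $y$ to the image of its last position. Every non-iterated position of the span is the image of a position of $y$.

**Lemma 21** *Suppose that every position of $y$ is free or carries $d$, and that $y$ contains a free $d$ or at least $K$ occurrences of $d$. Then the span of $y$ is a $K$-heavy $d$-segment.*

**Proof** A non-iterated position of the span is the image of a position of $y$ that is not free, so it is a plain $d$. If some $d$ of $y$ is free, the span contains $d^*$. Otherwise it contains at least $K$ plain $d$'s. ■

**Proof of Lemma 8** Let $Z$ be $K$-closed, and suppose that $[\![\alpha\gamma\beta]\!]\subseteq Z$, where $\gamma$ is a $K$-heavy $d$-segment. The expression $\gamma$ matches $d^m$ for some $m\ge K$. Hence $[\![\alpha d^*\beta]\!]\subseteq Z$, and this includes $[\![\alpha\beta]\!]$. By induction, $[\![G]\!]\subseteq Z$ implies $[\![\mathcal C^K(G)]\!]\subseteq Z$.

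It remains to show that $[\![\mathcal C^K(G)]\!]$ is $K$-closed. Let $ud^mv\in[\![t]\!]$ with $t\in\mathcal C^K(G)$ and $m\ge K$. Write $t=\alpha\gamma\beta$, where $\gamma$ is the span of the displayed factor $d^m$. By Lemma 21, $\alpha d^*\beta\in\mathcal C^K(G)$. A position of $u$ or $v$ that is mapped into $\gamma$ is mapped to an end of $\gamma$, so it carries $d$. Therefore $ud^jv\in[\![\alpha d^*\beta]\!]$ for all $j\ge0$. ■

**Proof of Lemma 9** Consider a matching into an entry of $H$. If a factor $y$ satisfies the hypothesis of Lemma 21, its span has no plain $d$, because $H$ is simple $K$-star. So *all the $d$'s of $y$ are free*. Taking $y=d^m$ with $m\ge K$ shows that $[\![H]\!]$ is $K$-closed.

Now assume $[\![G]\!]\subseteq[\![H]\!]$ and let $t\in G$. Form $z$ from $t$ by replacing each iterated argument $e^*$ by $e^K$. Fix a matching of $z$ into some $s\in H$. We claim that, at every stage of the simple completion of $t$, the positions of $z$ that come from currently iterated arguments are free.

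Initially this follows from the first paragraph, applied to each factor $e^K$. Suppose that a step iterates a plain $d$ in a $K$-heavy $d$-segment. By the induction hypothesis, the corresponding factor of $z$ satisfies the hypothesis of Lemma 21. All its $d$'s are therefore free, which proves the claim.

Every vicinity denoted by the completed entry is thus obtained from $z$ by deleting or repeating free positions. It belongs to $[\![s]\!]$. ■

**Proof of Theorem 12** The argument is of the kind used for inclusion of chain regular expressions by Martens et al. (2009).

*Membership.* By Theorem 11 and its proof, each property has the form $\Delta(H)\subseteq\Delta(G)$, where $H$ is $\mathcal C^K(G)$, $\mathcal C^K(G^\circ)$ or $\mathcal S^K(G^\circ)$. For finiteness, take $K=m+1$. The grammar $H$ may be exponentially large. However, membership of an entry in $H$ has a certificate of polynomial size, since every step of $\mathcal C^K$ that changes an entry shortens it.

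If the inclusion fails, there is a vicinity $z\in U(H)\setminus[\![G]\!]$. It belongs to $U(H')$ for some $H'\subseteq H$ with at most $2|\mathbf C|+1$ entries. Indeed, we keep one entry witnessing each productive name, one witnessing each accessible name, and one matching $z$. Thus $z\in[\![(H')^\circ]\!]$.

Let $n=|G|$. All entries involved have length at most $n$, so $z$ has at most $n$ blocks. In a matching into such an entry, at most $n$ positions of a block are not free. Cutting a longer block down to length $n+1$ therefore does not change which of these entries match. We may thus take $|z|\le n(n+1)$. The word $z$, the grammar $H'$ and the certificates for its entries can be checked in polynomial time.

*Hardness.* We reduce from the tautology problem for a formula $\varphi$ in disjunctive normal form over variables $p_1,\dots,p_r$. We may assume that no conjunction is contradictory and that the all-true assignment satisfies $\varphi$.

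Let $G$ contain the entries $\langle a_i,A_i,\varepsilon\rangle$ and, for each conjunction, an entry $\diamond\gamma_1\cdots\gamma_r$. Here $\gamma_i$ is $A_iA_i^*$ if the conjunction contains $p_i$, is empty if it contains $\neg p_i$, and is $A_i^*$ otherwise. Then $\diamond A_1^{k_1}\cdots A_r^{k_r}\in[\![G]\!]$ exactly when the assignment $p_i:=(k_i>0)$ satisfies $\varphi$.

If $\varphi$ is a tautology, the root entries can be replaced by $\diamond A_1^*\cdots A_r^*$ without changing $[\![G]\!]$. All thresholds are then 2. Moreover $[\![G]\!]$ is $K$-closed, so $G$ is $K$-star revealing.

If $\varphi$ is not a tautology, then for every $K$ the grammar $\mathcal T^K(G)$ contains $g_K(\diamond A_1^K\cdots A_r^K)=\diamond A_1^*\cdots A_r^*$. It generates a structure for a falsifying assignment, which $G$ does not generate. All thresholds are then infinite, and $G$ is not $K$-star revealing. ■

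## References

Ashwani Anand, Sylvain Schmitz, Lia Schütze, and Georg Zetzsche. Verifying unboundedness via amalgamation. In *LICS*, 2024. arXiv:2405.10296.

Denis Béchet and Annie Foret. Simple K-star categorial dependency grammars and their inference. *JMLR: Workshop and Conference Proceedings*, 57:3–14, 2016.

Denis Béchet and Annie Foret. Incremental learning of iterated dependencies. *Machine Learning*, 2024.

Denis Béchet, Alexander Dikovsky, and Annie Foret. Two models of learning iterated dependencies. In *Formal Grammar*, volume 7395 of *LNCS*, pages 17–32. Springer, 2010.

Wojciech Czerwiński and Łukasz Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *FOCS*, 2021.

Michael Dekhtyar, Alexander Dikovsky, and Boris Karlov. Categorial dependency grammars. *Theoretical Computer Science*, 579:33–63, 2015.

Roland Guttenberg, Eren Keskin, and Roland Meyer. PVASS reachability is decidable. In *LICS*, volume 380 of *LIPIcs*, article 53, 2026. arXiv:2504.05015.

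Boris Karlov. Abstract automata and a normal form for categorial dependency grammars. In *Logical Aspects of Computational Linguistics*, volume 7351 of *LNCS*. Springer, 2012.

Jérôme Leroux. The reachability problem for Petri nets is not primitive recursive. In *FOCS*, 2021.

Jérôme Leroux, Grégoire Sutre, and Patrick Totzke. On the coverability problem for pushdown vector addition systems in one dimension. In *ICALP*, 2015. arXiv:1503.04018.

Jérôme Leroux, M. Praveen, Philippe Schnoebelen, and Grégoire Sutre. On functions weakly computable by pushdown Petri nets and related systems. *Logical Methods in Computer Science*, 15(4), 2019. arXiv:1904.04090.

Wim Martens, Frank Neven, and Thomas Schwentick. Complexity of decision problems for XML schemas and chain regular expressions. *SIAM Journal on Computing*, 39(4), 2009.

Charles Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 6(2):223–231, 1978.

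Sherzod Turaev, Nor Haniza Sarmin, and Wan Heng Fong. Petri net controlled grammars revisited: Decidability, complexity, and pushdown vector addition systems. arXiv:2612.09554, 2026.
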